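# Primal-dual proximal splitting with constant step lengths converges for almost all nonconvex-concave problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual proximal splitting, or nonlinear Chambolle–Pock method, for nonsmooth nonconvex-concave saddle-point problems on bounded finite-dimensional domains. For almost every linear perturbation of any such problem, the method converges linearly from every initial point. The step lengths are constant and obey the usual rule, with the dual one large. Adding arbitrarily small, geometrically decaying noise makes the limit a strong local minimiser almost surely. No monotonicity, strong concavity, or Kurdyka–Łojasiewicz property is assumed. For imaging models, including total variation with its non-unique multipliers, it suffices to perturb the data term. Examples show that neither the exceptional null set nor the lower bound on the dual step length can be removed.

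## 1 Introduction

Nonlinear inverse problems and segmentation models lead to problems of the form

$$
\min_{x\in X}\max_{y\in Y}\ F(x)+K(x,y)-G_*(y), \tag{S}
$$

where $F$ and $G_*$ are convex and nonsmooth, while $K$ is smooth and concave in $y$, but not convex in $x$. The *primal-dual proximal splitting* (PDPS) of Chambolle and Pock [2] was extended to such problems in [3, 4, 5]. Valkonen [1] unified its analysis by means of Bregman divergences.

The convergence theorems for the iterates in [1] require the optimality conditions to be monotone at a solution, and the iterates to remain where this holds. This requirement can fail on an open set of data, even at a sharp global minimiser (Example 1). It cannot simply be dropped, because the method can circle forever around the minimiser of a strongly convex objective (Example 2). We show that the latter behaviour is exceptional.

> **Main result.** Let $X$ and $Y$ be finite-dimensional, and let $F$ and $G_*$ have bounded domains. Add a linear function to $K$. For almost every choice of this function, and all constant step lengths that satisfy the usual rule with the primal one small enough and the dual one large enough:
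>
> 1. From every initial point in the domain, the primal and dual iterates converge linearly to a critical point.
> 2. Every local minimiser of the primal objective has quadratic growth, and attracts the iterates initialised near its critical points.
> 3. With arbitrarily small Gaussian noise that decays at a slow geometric rate, the primal iterates almost surely converge linearly to a local minimiser.

The precise statement is Corollary 1. Corollary 2 gives a version that perturbs only the data term.

> **Notation and conventions.** The spaces $X$ and $Y$ are Euclidean. We write $u=(x,y)$, $\hat u=(\hat x,\hat y)$, and so on, and $K_x$, $K_y$ for the partial gradients of $K$. Balls $B(x,t)$ are closed, and $d_H$ is the Hausdorff distance. Linear convergence means that the error is bounded by a decaying geometric sequence. Unlabelled positive constants $c$ and $C$ may change between occurrences.

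### 1.1 Sample problems

Total variation regularisation for a nonlinear forward operator $A$ and a measurement $z$ reads

$$
\min_{x\in[0,1]^n}\ \tfrac12\|A(x)-z\|^2+\alpha\|\nabla_h x\|_{2,1}, \tag{1}
$$

with $\nabla_h$ a discrete gradient. The Potts model is treated in [1, 5] through the function $\rho(t)=2t-t^2$. With a bound $R$ on the dual variable, its anisotropic form for an image $z$ is

$$
\min_{x\in[0,1]^n}\ \max_{\|y\|_\infty\le R}\ \tfrac12\|x-z\|^2+\sum_i\rho\big([\nabla_hx]_i\,y_i\big). \tag{2}
$$

A jump $t$ then costs $\rho(\min\{R|t|,1\})$, which is the Potts penalty unless $0<|t|<1/R$. Here $K$ is not affine in $y$.

In both problems the dual solution is typically not unique. A perturbation linear in $y$ would remove this difficulty, but it would also change the regulariser. We therefore allow non-unique multipliers throughout. All three conclusions above then hold for (2) for almost every image, and for (1) for almost every measurement if $A$ has an injective derivative.

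### 1.2 Outline

Sections 2 and 3 introduce the basic inequalities and the method. The proof then has three ingredients:

1. A **descent estimate with two comparison points** (Section 4.1). Primal distances are measured to a proximal point of the objective, and all other terms to a critical point.
2. A **Lyapunov function** (Section 4.2). It exists whenever the stationary points and their sets of multipliers react to small linear terms at most proportionally. We call this property *regularity*.
3. **Sard-type theorems** (Section 5), which give regularity for almost all data.

The convergence theorems are in Sections 4.3–4.5. Section 6 discusses alternative approaches and what remains open.

## 2 Bregman divergences

For a differentiable function $J$, set $B_J(u',u):=J(u')-J(u)-\langle\nabla J(u),u'-u\rangle$. Whether or not $J$ is convex, we have the *three-point identity*

$$
\langle\nabla J(u')-\nabla J(u),u'-\bar u\rangle=B_J(\bar u,u')-B_J(\bar u,u)+B_J(u',u). \tag{3}
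$$

> **Standing assumption.** The functions $F$ and $G_*$ are convex, proper, and lower semicontinuous. Their domains are bounded, with closures $\Omega_X$ and $\Omega_Y$, and $\Omega:=\Omega_X\times\Omega_Y$. The function $K\in C^2(X\times Y)$ is concave in $y$.

Let $L>0$ bound $\|\nabla^2K\|$ on $\Omega_X\times(\Omega_Y+B(0,\operatorname{diam}\Omega_Y))$. Let $L_{xy}$ bound the norm of the mixed second derivative on $\Omega$.

**Lemma 1.** *For all $u,u'\in\Omega$,*

$$
B_K(u',u)\le L\|x'-x\|^2+L_{xy}\|x'-x\|\|y'-y\|-\tfrac1{4L}\|K_y(u')-K_y(u)\|^2 \tag{4}
$$

*and*

$$
\begin{aligned}
&\langle K_x(u)-K_x(u'),x-x'\rangle-\langle K_y(u)-K_y(u'),y-y'\rangle\\
&\qquad\ge-2L\|x-x'\|^2+\tfrac1{2L}\|K_y(u)-K_y(u')\|^2 .
\end{aligned}\tag{5}
$$

*Proof.* The convex function $f:=\langle K_y(u),\cdot\rangle-K(x,\cdot)$ is minimal at $y$. Put $e:=\nabla f(y')=K_y(x,y)-K_y(x,y')$. Since $\|e\|/L\le\operatorname{diam}\Omega_Y$, Taylor's formula gives

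$$
f(y)\le f(y'-e/L)\le f(y')-\tfrac1{2L}\|e\|^2 .
$$

Also $\|e\|^2\ge\frac12\|K_y(u')-K_y(u)\|^2-L^2\|x'-x\|^2$. Therefore

$$
K(x,y')-K(x,y)-\langle K_y(u),y'-y\rangle\le\tfrac L2\|x'-x\|^2-\tfrac1{4L}\|K_y(u')-K_y(u)\|^2. \tag{6}
$$

We get (4) by adding to (6) the inequality

$$
K(x',y')-K(x,y')-\langle K_x(u),x'-x\rangle\le\tfrac L2\|x'-x\|^2+L_{xy}\|x'-x\|\|y'-y\|.
$$

For (5), we instead add to (6) the inequality

$$
K(x,y)-K(x',y)-\langle K_x(u),x-x'\rangle\le\tfrac L2\|x-x'\|^2 .
$$

We then add the same two inequalities with $u$ and $u'$ exchanged. All values of $K$ cancel. ∎

## 3 Primal-dual proximal splitting

### 3.1 Optimality conditions and proximal points

The primal objective and the optimality operator of (S) are

$$
\varphi(x):=F(x)+\max_y\,[K(x,y)-G_*(y)],
\qquad
H(u):=\begin{pmatrix}\partial F(x)+K_x(u)\\ \partial G_*(y)-K_y(u)\end{pmatrix}.
$$

The graph of $H$ is closed. By (5),

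$$
\langle h-h',u-u'\rangle\ge-2L\|x-x'\|^2\qquad(h\in H(u),\ h'\in H(u')). \tag{7}
$$

We define the *multiplier sets*, the *critical points*, and the *stationary points* by

$$
\Lambda(x,v):=\{y\mid(v,0)\in H(x,y)\},\qquad \mathcal Z:=H^{-1}(0),\qquad\mathcal S:=\{x\mid\Lambda(x,0)\ne\emptyset\}.
$$

These sets are compact. For $\hat x\in\mathcal S$ we write $\mathcal Z_{\hat x}:=\{\hat x\}\times\Lambda(\hat x,0)$.

Fix $r:=16L$, and introduce the Moreau envelope

$$
\psi(w):=\min_x\ \varphi(x)+\tfrac r2\|x-w\|^2 .
$$

The function $\varphi+\frac L2\|\cdot\|^2$ is convex, proper, and lower semicontinuous. Hence the minimiser $P(w)$ is unique, $P$ is Lipschitz, and $\psi$ has the Lipschitz gradient $\nabla\psi(w)=r(w-P(w))$; see, e.g., [11, 22].

**Lemma 2.** *The set $\Lambda(x,v)$ is non-empty if and only if $x=P(w)$ for $w=x+v/r$. In that case $v=\nabla\psi(w)$, and $\Lambda(x,v)$ is convex. In particular, $\mathcal S$ is the set of zeros of $\nabla\psi$. It contains every local minimiser of $\varphi$, and so is non-empty.*

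*Proof.* Fix $w$. The function $F(x)+K(x,y)-G_*(y)+\frac r2\|x-w\|^2$ is convex-concave. Its saddle points are therefore exactly the solutions of $(r(w-x),0)\in H(x,y)$. They form a convex set, and their primal component is $P(w)$. One exists by Brouwer's theorem, applied on $\Omega$ to

$$
u\mapsto\big(\operatorname{prox}_F(x-K_x(u)-r(x-w)),\ \operatorname{prox}_{G_*}(y+K_y(u))\big).
$$

Finally, a local minimiser $\hat x$ of $\varphi$ minimises the convex function $\varphi+\frac r2\|\cdot-\hat x\|^2$, so $P(\hat x)=\hat x$. ∎

**Definition 1.** The problem (S) is *regular* if for each $\hat x\in\mathcal S$ there is a constant $C$ such that

$$
\|x-\hat x\|+d_H\big(\Lambda(x,v),\Lambda(\hat x,0)\big)\le C\|v\| \tag{R}
$$

for all $(x,v)$ near $(\hat x,0)$ with $\Lambda(x,v)\neq\emptyset$.

Condition (R) puts no sign on any curvature, and it allows $\Lambda(\hat x,0)$ to be large. We use it in the following global form.

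**Lemma 3.** *Let (S) be regular. Then $\mathcal S$ is finite. Let $\delta>0$ be such that distinct stationary points are at least $4\delta$ apart. There is $\ell>0$ with the following property. Suppose that $\hat u\in\mathcal Z$, and that either*

*(a) $\|w-\hat x\|\le\delta$, or*

*(b) $w\in\Omega_X$ and $\operatorname{dist}(w,\mathcal S)\ge\delta$.*

*Then there is $\bar u=(P(w),\bar y)$ such that, with $g:=\nabla\psi(w)$,*

$$
(g,0)\in H(\bar u)\qquad\text{and}\qquad\|w-\hat x\|+\|\bar u-\hat u\|\le\ell\|g\|. \tag{8}
$$

*Proof.* By (R), the points of the compact set $\mathcal S$ are isolated. For $w$ in a small neighbourhood of $\hat x$, we get (8) from Lemma 2, from (R) at $(P(w),g)$, and from $w=P(w)+g/r$. For the remaining $w$ in (a) or (b), take any $\bar y\in\Lambda(P(w),g)$. The left-hand side of the inequality in (8) is then bounded, while $\|g\|$ is bounded away from zero by compactness. ∎

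### 3.2 Algorithm formulation

We study the method of [1, Section 3.2] without modification.

> **Primal-dual proximal splitting (PDPS).** Given $u^0\in\Omega$ and $\tau,\sigma>0$, iterate
> $$
> \begin{aligned}
> x^{k+1}&:=\operatorname{prox}_{\tau F}\big(x^k-\tau K_x(u^k)\big),\\
> y^{k+1}&:=\operatorname{prox}_{\sigma[G_*-2K(x^{k+1},\cdot)]}\big(y^k-\sigma K_y(u^k)\big).
> \end{aligned}
> $$

For $K(x,y)=E(x)+\langle A(x),y\rangle$, the dual step is $y^{k+1}=\operatorname{prox}_{\sigma G_*}(y^k+\sigma[2A(x^{k+1})-A(x^k)])$.

We write $u^{k+1}=T(u^k)$, and denote by $x^+$ the primal component of $T(u)$. Each step solves a strongly monotone inclusion with Lipschitz data, so $T:\Omega\to\Omega$ is Lipschitz. Following [1], let

$$
J^0(u):=\tfrac1{2\tau}\|x\|^2+\tfrac1{2\sigma}\|y\|^2-K(u),\qquad B^0:=B_{J^0}.
$$

The method is then equivalent to

$$
\nabla J^0(u^k)-\nabla J^0(u^{k+1})\in H(u^{k+1}). \tag{9}
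$$

In particular, $\mathcal Z$ is the set of fixed points of $T$.

We fix $\omega\in(0,1)$ and put $\gamma:=(1-\omega)/4$. Our step length condition is

$$
\tau\sigma L_{xy}^2\le\omega^2\qquad\text{and}\qquad\max\{\tau,1/\sigma\}\le\varepsilon, \tag{10}
$$

where $\varepsilon\le\min\{1,\gamma/L\}$. The first inequality is the usual rule. The phrase "for small enough $\varepsilon$" always refers to a threshold that depends only on the problem and on $\omega$. By (4), (10), and Young's inequality, $B^0$ is elliptic on $\Omega$:

$$
B^0(u',u)\ge\frac\gamma\tau\|x'-x\|^2+\frac\gamma\sigma\|y'-y\|^2+\frac1{4L}\|K_y(u')-K_y(u)\|^2 . \tag{11}
$$

### 3.3 Two obstructions

**Example 1 (the dual step length must be large).** Let $F$ and $G_*$ be the indicator function of $[-1,1]$, and let $K(x,y)=xy-x^2/4-px$ with $|p|<1/2$. Then $\varphi(x)=|x|-x^2/4-px$ on $[-1,1]$, and the only critical point is $\hat u=(0,p)$.

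Near $\hat u$ we have $\langle H(u),u-\hat u\rangle=-x^2/2$. Thus the growth condition (C²) of [1] does not hold with a non-negative gap for any of these $p$. Moreover, $T$ is affine near $\hat u$, with determinant $1+\tau(\frac12-\sigma)$. So $\hat u$ is unstable whenever $\sigma<1/2$, however small $\tau$ is.

**Example 2 (some problems must be excluded).** Let $X=Y=\mathbb C$, with $^*$ denoting conjugation. Let $F$ and $G_*$ be the indicator function of the closed unit disc, and let

$$
K(x,y)=\tfrac12\operatorname{Re}(x^2y^*)-\tfrac14|x|^2 .
$$

Then $\varphi(x)=|x|^2/4$ on the disc, $K_x=x^*y-x/2$, and $K_y=x^2/2$. We look for iterates $x^k=ae^{ik\vartheta}$ and $y^k=be^{2ik\vartheta}$ with $0<a\le1$ and $|b|=1$.

The primal step holds if $e^{i\vartheta}=1+\tau/2-\tau b$. We solve this by taking $\operatorname{Re}b=(4+5\tau)/(8+4\tau)$ and $\operatorname{Im}b<0$. Then $b=e^{-i\pi/3}+O(\tau)$ and $\vartheta=\sqrt3\,\tau/2+O(\tau^2)$.

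With $t:=\sigma a^2/2$, the dual step holds if $\mu:=e^{-2i\vartheta}+tb^*(2-e^{-2i\vartheta})$ is real and at least $1$. The equation $\operatorname{Im}\mu=0$ gives $t=2\tau+O(\tau^2)$, and then $\mu=1+\tau+O(\tau^2)$.

Thus for all small $\tau$ and all $\sigma\ge1$ there are iterates that rotate forever. Here (R) fails, since $\Lambda(0,0)$ is the whole disc, while the multiplier is unique for $x\ne0$.

## 4 Convergence theory

> **Standing assumption.** In this section (S) is regular, (10) holds, and $\delta$ and $\ell$ are given by Lemma 3.

### 4.1 A fundamental estimate

The analysis in [1] tests (9) against a single critical point. By (7), this loses $2L\|x^{k+1}-\hat x\|^2$ on each step. Testing against the point $\bar u$ of (8) gives a gain instead, but $\bar u$ moves with the iterates. We therefore use $\bar u$ only for the primal distance. The other terms are collected in

$$
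Q(u,\hat u):=\frac1{2\tau}\|x^+-x\|^2+\frac1{2\sigma}\|y-\hat y\|^2-B_K(\hat u,u)+\langle K_x(u)-K_x(\hat u),x^+-\hat x\rangle .
$$

**Theorem 1.** *Let $(g,0)\in H(\bar u)$ and $\hat u\in\Omega$. For $k\ge1$, the iterates of the PDPS satisfy*

$$
\begin{aligned}
&\tfrac1{2\tau}\|x^{k+1}-\bar x\|^2+Q(u^k,\hat u)+B^0(u^k,u^{k-1})+\mathcal G_k\\
&\quad\le\tfrac1{2\tau}\|x^k-\bar x\|^2+Q(u^{k-1},\hat u)+\langle\eta^k,\hat y-\bar y\rangle+\langle K_x(\bar u)-K_x(\hat u),x^{k+1}-x^k\rangle,
\end{aligned}\tag{12}
$$

*where*

$$
\begin{aligned}
\eta^k&:=\sigma^{-1}(y^{k-1}-y^k)+K_y(u^k)-K_y(u^{k-1}),\\
\mathcal G_k&:=\langle g,x^{k+1}-\bar x\rangle-2L\|x^k-\bar x\|^2+\tfrac1{2L}\|K_y(u^k)-K_y(\bar u)\|^2 .
\end{aligned}
$$

*Proof.* We pair each primal step with the *preceding* dual step. We have

$$
\begin{aligned}
\tau^{-1}(x^k-x^{k+1})-K_x(u^k)&\in\partial F(x^{k+1}),& g-K_x(\bar u)&\in\partial F(\bar x),\\
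\eta^k+K_y(u^k)&\in\partial G_*(y^k),& K_y(\bar u)&\in\partial G_*(\bar y).
\end{aligned}
$$

The monotonicity of the two subdifferentials gives

$$
\begin{aligned}
\tau^{-1}\langle x^k-x^{k+1},x^{k+1}-\bar x\rangle&\ge\langle g+K_x(u^k)-K_x(\bar u),x^{k+1}-\bar x\rangle,\\
\langle\eta^k,y^k-\bar y\rangle&\ge-\langle K_y(u^k)-K_y(\bar u),y^k-\bar y\rangle .
\end{aligned}
$$

Define

$$
R_k(u'):=\langle\eta^k,y^k-y'\rangle-\langle K_x(u^k)-K_x(u'),x^{k+1}-x^k\rangle-\tfrac1{2\tau}\|x^{k+1}-x^k\|^2 .
$$

Adding the two inequalities and applying (5) to $u^k$ and $\bar u$, we get

$$
\tfrac1{2\tau}\|x^{k+1}-\bar x\|^2+\mathcal G_k\le\tfrac1{2\tau}\|x^k-\bar x\|^2+R_k(\bar u).
$$

The difference $R_k(\bar u)-R_k(\hat u)$ equals the last two terms of (12). It remains to show that

$$
R_k(\hat u)=Q(u^{k-1},\hat u)-Q(u^k,\hat u)-B^0(u^k,u^{k-1}). \tag{13}
$$

Put $s^k:=K_x(u^k)-K_x(\hat u)$. By (3), applied to the squared norm and to $K$,

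$$
\begin{aligned}
\langle\eta^k,y^k-\hat y\rangle={}&\tfrac1{2\sigma}\big(\|y^{k-1}-\hat y\|^2-\|y^k-\hat y\|^2-\|y^k-y^{k-1}\|^2\big)\\
&+B_K(\hat u,u^k)-B_K(\hat u,u^{k-1})+B_K(u^k,u^{k-1})-\langle s^k-s^{k-1},x^k-\hat x\rangle .
\end{aligned}
$$

Moreover,

$$
\langle s^k-s^{k-1},x^k-\hat x\rangle+\langle s^k,x^{k+1}-x^k\rangle=\langle s^k,x^{k+1}-\hat x\rangle-\langle s^{k-1},x^k-\hat x\rangle .
$$

These two identities give (13). ∎

**Remark 1.** Changing the comparison point directly in $B^0$ would produce the term $\langle K_x(u^{k+1})-K_x(u^k),\bar x-\hat x\rangle$. This contains $y^{k+1}-y^k$ without the factor $1/\sigma$, and (11) cannot absorb it for large $\sigma$. No such term occurs in (12). This is why we need neither uniqueness of the multipliers nor an error bound for convergence.

### 4.2 A Lyapunov function

Since $\sigma\ge1$, the sum of the last three terms of $Q$ is bounded in absolute value by $C_0:=1+(1+2L)(\operatorname{diam}\Omega)^2$. With $M:=C_0/\delta^2$, we define on $\Omega$

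$$
\begin{aligned}
V(u,\hat u)&:=\frac{\psi(x^+)}{r\tau}+Q(u,\hat u)-\frac\gamma{2\tau}\|x^+-x\|^2+M\|x^+-\hat x\|^2,\\
W(u)&:=\min_{\hat u\in\mathcal Z}V(u,\hat u).
\end{aligned}
$$

The function $W$ is Lipschitz, as a minimum of uniformly Lipschitz functions.

The last term of $V$ gives a *selection property*: if $x^+$ is within $\delta$ of a stationary point, then this point is the primal component of every $\hat u$ that attains $W(u)$. Indeed, any other stationary point is at least $3\delta$ away from $x^+$. Choosing it increases the last term by at least $8C_0$, and changes $Q$ by at most $2C_0$.

**Theorem 2.** *Let $m\ge2r\big((9L+1)\ell^2+1\big)$ be the smallest such integer. For small enough $\varepsilon$ and every $u^0\in\Omega$,*

$$
W(u^m)+\|\nabla\psi(x^1)\|^2+\frac\gamma4\sum_{k=1}^m\Big(\frac{\|x^k-x^{k-1}\|^2}\tau+\frac{\|y^k-y^{k-1}\|^2}\sigma\Big)\le W(u^0). \tag{14}
$$

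In particular, $\sum_{i=0}^{m-1}W\circ T^i$ decreases strictly on every step taken from outside $\mathcal Z$.

*Proof.* Let $\hat u$ attain $W(u^0)$. By the selection property, Lemma 3 applies to $\hat u$ and $w=x^1$. Take $\bar u$ and $g=r(x^1-\bar x)$ from (8). Define $a,b,\Delta\ge0$ by

$$
\begin{aligned}
a^2&:=\frac1\tau\sum_{k=1}^{m+1}\|x^k-x^{k-1}\|^2+\frac1\sigma\sum_{k=1}^m\|y^k-y^{k-1}\|^2,\\
b^2&:=\|K_y(u^1)-K_y(u^0)\|^2+\sum_{k=1}^m\|K_y(u^k)-K_y(\bar u)\|^2,
\end{aligned}
$$

and $\Delta:=\sqrt{m\varepsilon}\,a$. By the Cauchy–Schwarz inequality, $\|x^k-x^1\|\le\Delta$ for $1\le k\le m+1$, and $\sigma^{-1}\|y^m-y^0\|\le\Delta$. We sum (12) over $k=1,\dots,m$ and estimate each group of terms.

*Primal distances.* Since $\bar x=P(x^1)$,

$$
\frac{\psi(x^{m+1})-\psi(x^1)}{r\tau}\le\frac{\|x^{m+1}-\bar x\|^2-\|x^1-\bar x\|^2}{2\tau}.
$$

By (8), also $\|x^{m+1}-\hat x\|^2-\|x^1-\hat x\|^2\le2\ell\|g\|\Delta+\Delta^2$.

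*Divergences.* By (11),

$$
\sum_{k=1}^mB^0(u^k,u^{k-1})+\frac\gamma{2\tau}\big(\|x^{m+1}-x^m\|^2-\|x^1-x^0\|^2\big)\ge\frac\gamma2a^2+\frac{\|K_y(u^1)-K_y(u^0)\|^2}{4L}.
$$

*Gaps.* Using $x^1-\bar x=g/r$ and $r=16L$,

$$
\begin{aligned}
\langle g,x^{k+1}-\bar x\rangle-2L\|x^k-\bar x\|^2
&\ge\frac{\|g\|^2}r-\|g\|\Delta-\frac{\|g\|^2}{4r}-\frac r4\Delta^2\\
&\ge\frac{\|g\|^2}{2r}-2r\Delta^2 .
\end{aligned}
$$

*Error terms.* The last two terms of (12) telescope. Passing through $K_y(\bar u)$ and $K_y(u^1)$, we get $\|K_y(u^m)-K_y(u^0)\|\le3b$. Hence $\|\sum_{k=1}^m\eta^k\|\le\Delta+3b$. By (8), the error terms sum to at most $\ell\|g\|\big(3b+(1+L)\Delta\big)$.

Combining these estimates,

$$
\begin{aligned}
V(u^m,\hat u)-V(u^0,\hat u)\le{}&-\frac\gamma2a^2-\frac{b^2}{4L}-\frac m{2r}\|g\|^2+(2rm+M)\Delta^2\\
&+3\ell b\|g\|+(1+L+2M)\ell\|g\|\Delta .
\end{aligned}
$$

By Young's inequality, the second line is at most

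$$
\frac{b^2}{4L}+(9L+1)\ell^2\|g\|^2+(1+L+2M)^2\Delta^2 .
$$

Put $C_1:=2rm+M+(1+L+2M)^2$. The choice of $m$ gives

$$
V(u^m,\hat u)-V(u^0,\hat u)\le-\|g\|^2-\Big(\frac\gamma2-C_1m\varepsilon\Big)a^2 .
$$

Neither $m$ nor $C_1$ depends on the step lengths, so we may require $\varepsilon\le\gamma/(4C_1m)$. Since $W(u^m)\le V(u^m,\hat u)$ and $W(u^0)=V(u^0,\hat u)$, we obtain (14). ∎

**Remark 2.** The Moreau envelope was used as a potential for weakly convex minimisation by Davis and Drusvyatskiy [11]. Lin, Jin, and Jordan [12] combined it with a comparison point that is frozen over a block of iterations. Their estimate for nonconvex-concave problems has an additive error, and so yields approximate stationarity. There is no such error in (14).

From now on, $m$ and $\varepsilon$ are as in Theorem 2. We will decrease $\varepsilon$ twice more. For $\hat x\in\mathcal S$ we write $\hat W:=\psi(\hat x)/(r\tau)$, so that $V(\hat u,\hat u)=\hat W$ for all $\hat u\in\mathcal Z_{\hat x}$.

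### 4.3 Convergence of iterates

**Theorem 3 (Global convergence).** *For small enough $\varepsilon$, the following hold.*

*(i) For every $u^0\in\Omega$, the iterates of the PDPS converge to some $\hat u\in\mathcal Z$, and $\sum_k\|x^k-\hat x\|^2<\infty$.*

*(ii) Let $\hat x$ be a local minimiser of $\varphi$. Then $\varphi(x)\ge\varphi(\hat x)+\|x-\hat x\|^2/(2r\ell^2)$ near $\hat x$, and $x^k\to\hat x$ whenever $u^0$ is close enough to $\mathcal Z_{\hat x}$.*

*Proof.* (i) We apply (14) with each $u^k$ as the initial point, and sum over $k$. As $W$ is bounded,

$$
\sum_k\|\nabla\psi(x^k)\|^2<\infty\qquad\text{and}\qquad\sum_k\|u^{k+1}-u^k\|^2<\infty .
$$

Thus $x^k$ approaches the finite set $\mathcal S$ with steps that tend to zero. It therefore converges to some $\hat x\in\mathcal S$. By (8), $\sum_k\|x^k-\hat x\|^2<\infty$.

Let $\hat u$ be a cluster point of $\{u^k\}$. It is a fixed point of $T$, so $\hat u\in\mathcal Z$. From (9), (3), and (7),

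$$
B^0(\hat u,u^{k+1})+B^0(u^{k+1},u^k)\le B^0(\hat u,u^k)+2L\|x^{k+1}-\hat x\|^2 .
$$

The last term is summable, so $B^0(\hat u,u^k)$ converges. A subsequence tends to zero, hence the limit is zero. By (11), $u^k\to\hat u$.

(ii) As $P$ is continuous and $P(\hat x)=\hat x$, there is $\delta'\in(0,\delta]$ such that $\varphi(P(w))\ge\varphi(\hat x)$ on $B(\hat x,\delta')$. On this ball, (8) gives

$$
\varphi(w)\ge\psi(w)=\varphi(P(w))+\frac{\|\nabla\psi(w)\|^2}{2r}\ge\varphi(\hat x)+\frac{\|w-\hat x\|^2}{2r\ell^2}. \tag{15}
$$

If $u^0$ is close enough to $\mathcal Z_{\hat x}$, then $\|x^0-\hat x\|\le\delta'/2$, and $W(u^k)\le\hat W+1$ for $k<m$ by continuity. By (14), the latter holds for all $k$. Since $W(u)\ge\psi(x^+)/(r\tau)-C_0$, it follows that

$$
\psi(x^{k+1})\le\varphi(\hat x)+r\tau(C_0+1).
$$

The proximal map is non-expansive, so also $\|x^{k+1}-\hat x\|\le\|x^k-\hat x\|+\tau L\operatorname{diam}\Omega$.

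Let $\varepsilon$ be small, and suppose $x^k\in B(\hat x,\delta'/2)$. The second bound gives $x^{k+1}\in B(\hat x,\delta')$. The first bound and (15) then give $x^{k+1}\in B(\hat x,\delta'/2)$. By induction all primal iterates stay in this ball, whose only stationary point is $\hat x$. The claim follows from (i). ∎

### 4.4 Linear convergence

Write $d(u):=\operatorname{dist}(u,\mathcal Z)$. For a rate we need the *error bound*

$$
d(u)\le C\|h\|\qquad(h\in H(u)). \tag{E}
$$

Like regularity, it is verified in Section 5. In preparation for Section 4.5, we allow perturbations $\xi^k\in X\times Y$.

> **Perturbed PDPS.** With $\Pi_\Omega$ the projection onto $\Omega$, iterate
> $$
> u^{k+1}:=\Pi_\Omega\big(T(u^k)+\xi^k\big). \tag{16}
> $$

For $\xi^k\equiv0$ this is the PDPS. In the rest of this section, constants may depend on the step lengths unless we say otherwise.

**Lemma 4.** *Let $\hat x\in\mathcal S$. For all $u\in\Omega$ near $\mathcal Z_{\hat x}$ and all $u'\in\Omega$,*

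$$
|W(u)-\hat W|\le Cd(u)^2\qquad\text{and}\qquad W(u')-W(u)\le C\big(d(u)+\|u'-u\|\big)\|u'-u\| .
$$

*Proof.* Let $\hat u\in\mathcal Z_{\hat x}$. Up to constant factors, $V(\cdot,\hat u)$ has three kinds of terms:

- $\psi(x^+)$, where $\nabla\psi$ is Lipschitz and vanishes at $\hat x$;
- $B_K(\hat u,u)$, whose gradient in $u$ is $\nabla^2K(u)(u-\hat u)$;
- inner products of two Lipschitz maps that vanish at $\hat u$.

Consequently, uniformly in $\hat u$,

$$
|V(u',\hat u)-V(u,\hat u)|\le C\big(\|u-\hat u\|+\|u'-u\|\big)\|u'-u\| . \tag{17}
$$

In particular $|V(u,\hat u)-\hat W|\le C\|u-\hat u\|^2$. Choosing $\hat u$ nearest to $u$ gives $W(u)\le\hat W+Cd(u)^2$.

Now let $\hat u$ attain $W(u)$. By the selection property, $\hat u\in\mathcal Z_{\hat x}$. Both $\|x-\hat x\|$ and $\|x^+-\hat x\|$ are at most $Cd(u)$. Hence (4) gives

$$
W(u)-\hat W\ge\tfrac1{2\sigma}\|y-\hat y\|^2-Cd(u)\|y-\hat y\|-Cd(u)^2 .
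$$

Comparing with the upper bound, we get $\|u-\hat u\|\le Cd(u)$. Both claims now follow from (17) for this $\hat u$. ∎

**Lemma 5.** *Assume (E). There are $c,C>0$ and $q\in(0,1)$, depending only on the problem and the step lengths, with the following property. If $\sum_k\|\xi^k\|<\infty$, then the primal iterates of (16) converge to some $\hat x\in\mathcal S$. With*

$$
d_j:=d(u^{jm}),\qquad W_j:=W(u^{jm})-\hat W,\qquad e_j:=\sum_{i=0}^{m-1}\|\xi^{jm+i}\|,
$$

*we have*

$$
\|u^{jm+i}-u^{jm}\|\le C(d_j+e_j)\qquad(0\le i\le m), \tag{18}
$$

*and, for all large $j$,*

$$
[W_{j+1}]_+\le q[W_j]_++Ce_j^2,\qquad c\,d_{j+1}^2\le W_j+C\sum_{i\ge j}e_i^2 . \tag{19}
$$

*Proof.* As $T$ is Lipschitz, $\|u^{jm+i}-T^i(u^{jm})\|\le Ce_j$ for $0\le i\le m$. Since $T$ also fixes $\mathcal Z$ pointwise, (18) follows.

Put $\tilde u_j:=T^m(u^{jm})$. By (9) and (E), $d(T(u))\le C\|T(u)-u\|$ on $\Omega$. Thus (14) implies

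$$
W(\tilde u_j)+c\,d(\tilde u_j)^2\le W(u^{jm}). \tag{20}
$$

Since $W$ is Lipschitz and bounded, and $\sum_je_j<\infty$, we deduce that $d(\tilde u_j)\to0$. Hence $d_j\to0$. By (18) and the finiteness of $\mathcal S$, the iterates approach a single set $\mathcal Z_{\hat x}$.

For large $j$, Lemma 4 gives $W(u^{(j+1)m})\le W(\tilde u_j)+C(d(\tilde u_j)+e_j)e_j$. We combine this with (20), Young's inequality, and $d(\tilde u_j)^2\ge d_{j+1}^2/2-Ce_j^2$. The result is

$$
W_{j+1}+c\,d_{j+1}^2\le W_j+Ce_j^2 .
$$

By Lemma 4, $|W_j|\le Cd_j^2$. This gives the first part of (19). It also shows that $W_j\to0$, so the second part follows by summation. ∎

**Theorem 4 (Linear convergence).** *Assume (E). For small enough $\varepsilon$ and every $u^0\in\Omega$, the iterates of the PDPS converge linearly to a critical point. The same holds for (16) if $\|\xi^k\|$ is bounded by a decaying geometric sequence.*

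*Proof.* By (19), first $[W_j]_+$ and then $d_j$ are bounded by decaying geometric sequences. By (18), so is $\|u^{k+1}-u^k\|$. Hence $u^k$ converges linearly. Its limit lies in $\mathcal Z$ because $d_j\to0$. ∎

This passage from a descent inequality and an error bound to a linear rate follows the pattern of Luo and Tseng [21].

### 4.5 Convergence to local minimisers

Near a stationary point that is not a local minimiser, $W$ falls below $\hat W$ on balls of every small scale.

**Lemma 6.** *Suppose $\hat x\in\mathcal S$ is not a local minimiser of $\varphi$. For small enough $\varepsilon$, there are $c_2,C_2,t_0>0$ with the following property. For all $\hat u\in\mathcal Z_{\hat x}$ and $t\in(0,t_0]$, there is $\bar u\in\Omega$ such that*

$$
\|\bar u-\hat u\|\le C_2t\qquad\text{and}\qquad W\le\hat W-t^2\ \text{ on }\ \Omega\cap B(\bar u,c_2t).
$$

*Proof.* Let $t\le\delta$. Since $\psi\le\varphi$ with equality at $\hat x$, there is $w_0$ with $\|w_0-\hat x\|<t/2$ and $\psi(w_0)<\psi(\hat x)$. By (8), $\|\nabla\psi(w)\|\ge\|w-\hat x\|/\ell$ on $B(\hat x,t)$.

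The gradient descent flow of $\psi$ from $w_0$ stays in $\{\psi\le\psi(w_0)\}$. On the part of this set within $B(\hat x,t)$, the gradient is bounded away from zero. The flow therefore leaves the ball. While it crosses the annulus between the radii $t/2$ and $t$, the value of $\psi$ drops by at least $t^2/(4\ell)$. We thus find $w$ with

$$
\|w-\hat x\|=t\qquad\text{and}\qquad\psi(w)\le\psi(\hat x)-\frac{t^2}{4\ell}.
$$

Take $\bar u$ and $g$ from (8). In this paragraph, $C$ does not depend on the step lengths. We have $\|g\|+\|\bar u-\hat u\|\le Ct$ and $\psi(\bar x)\le\varphi(\bar x)\le\psi(w)$. Since $\bar x=\operatorname{prox}_{\tau F}(\bar x-\tau K_x(\bar u)+\tau g)$, we also have $\|\bar x^+-\bar x\|\le\tau\|g\|$. Hence $\psi(\bar x^+)\le\psi(w)+C\tau t^2$. The other terms of $V(\bar u,\hat u)$ are at most $Ct^2$. For small enough $\varepsilon$, therefore,

$$
W(\bar u)\le V(\bar u,\hat u)\le\hat W-\Big(\frac1{4\ell r\tau}-C\Big)t^2\le\hat W-2t^2 .
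$$

The second estimate of Lemma 4, applied at $\bar u$, now gives the claim for small $t_0$ and $c_2$. ∎

**Theorem 5 (Convergence to local minimisers).** *Assume (E), and let $\varepsilon$ be small enough. There is $\theta_0\in(0,1)$, depending on the problem and the step lengths, with the following property. Let*

$$
\xi^k=\nu\theta^k\zeta^k,
$$

*where $\nu>0$ is arbitrary, $\theta\in(\theta_0,1)$, and the $\zeta^k$ are independent standard Gaussian vectors. Then, for every $u^0\in\Omega$, the iterates of (16) almost surely converge linearly to a critical point $\hat u$ such that $\hat x$ is a local minimiser of $\varphi$ with quadratic growth.*

*Proof.* Take $\theta_0:=q^{1/(2m)}$ with $q$ from Lemma 5. Almost surely $\|\zeta^k\|=O(k)$, so Theorem 4 gives linear convergence. Theorem 3(ii) gives quadratic growth at local minimisers.

Fix $\hat x\in\mathcal S$ that is not a local minimiser. For $J\in\mathbb N$, let $\mathcal A$ be the event that $x^k\to\hat x$ and (19) holds for all $j\ge J$. Since $\mathcal S$ is finite and $J$ is arbitrary, it suffices to prove $\mathbb P(\mathcal A)=0$. Put $t_j:=\theta^{jm}$, and let $\mathcal F_j$ be generated by the $\zeta^k$ with $k<jm$. Constants may now also depend on $\nu$, $\theta$, and $J$.

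*Step 1: the iterates return to the scale of the noise.* We have $\mathbb E e_j^2\le Ct_j^2$ and $q<\theta^{2m}$. Iterating the first part of (19) and inserting the result in the second, we get $\mathbb E[1_{\mathcal A}d_j^2]\le Ct_j^2$ for $j>J$. By Fatou's lemma, almost surely on $\mathcal A$ there is an integer $R$ such that

$$
\operatorname{dist}(u^{jm},\mathcal Z_{\hat x})\le Rt_j \tag{21}
$$

for infinitely many $j$.

*Step 2: each return gives a fixed chance to escape.* By Markov's inequality, there is $R_1$ such that for every $j$ the event

$$
C\sum_{i>j}e_i^2<R_1^2t_j^2 \tag{22}
$$

has probability at least $1/2$. Here $C$ is the constant in (19). This event is independent of $\mathcal F_{j+1}$.

Fix $R$, and let $j\ge J$ be so large that $t:=R_1t_j\le t_0$. Condition on $\mathcal F_j$, and suppose that (21) holds. Let $\hat u\in\mathcal Z_{\hat x}$ be nearest to $u^{jm}$, and take $\bar u$ from Lemma 6. Write $k_*:=jm+m-1$.

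With a fixed positive probability, $\|\zeta^k\|\le1$ for all $jm\le k<k_*$. In that case $\|T(u^{k_*})-\bar u\|\le C_Rt_j$, with $C_R$ independent of $j$. As $\Pi_\Omega$ is non-expansive, we then have $u^{(j+1)m}\in B(\bar u,c_2t)$ provided that

$$
\zeta^{k_*}\in B\Big(\frac{\bar u-T(u^{k_*})}{\nu\theta^{k_*}},\ \frac{c_2t}{\nu\theta^{k_*}}\Big).
$$

The radius of this ball does not depend on $j$, and its centre is bounded independently of $j$. Hence $W_{j+1}\le-R_1^2t_j^2$ with conditional probability at least some $p_R>0$ that is independent of $j$.

If (22) also occurs, the second part of (19) fails at $j+1$. Thus $\mathbb P(\mathcal A\mid\mathcal F_j)\le1-p_R/2$ whenever $j$ is large and (21) holds.

*Step 3: conclusion.* By Lévy's zero-one law, $\mathbb P(\mathcal A\mid\mathcal F_j)\to1$ almost surely on $\mathcal A$. Steps 1 and 2 show that this convergence almost surely fails on $\mathcal A$. Hence $\mathbb P(\mathcal A)=0$. ∎

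**Remark 3.** Excluding a limit through a uniform conditional probability of escape goes back to Pemantle [20]. The proof above needs no stable manifold, and $T$ need not be differentiable at the limit.

## 5 Regularity for almost all data

We use two known results.

**Sard's theorem for Lipschitz maps** [23, Sections 3.1–3.3]. Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^d$ into $\mathbb R^d$. Then $\Phi$ maps null sets to null sets. By Rademacher's theorem and the area formula, the points where $\Phi$ has no invertible derivative also have a null image.

**Ioffe's theorem** [16]. Let a set-valued map between Euclidean spaces have a closed definable graph. Then its critical values, that is, the values at which metric regularity fails for some preimage, form a null set.

Here "definable" refers to a fixed o-minimal structure on the real field. Examples are semialgebraic functions and restrictions of analytic functions to compact boxes [24].

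Sard-type theorems were applied to optimality conditions by Spingarn and Rockafellar [17], and in the semialgebraic setting by Drusvyatskiy, Ioffe, and Lewis [18]. The arguments below are of the same kind.

### 5.1 Linear perturbations of arbitrary problems

**Corollary 1.** *Let $F$, $G_*$, and $K$ satisfy the standing assumption of Section 2. For $p=(p_x,p_y)\in X\times Y$, replace $K$ by*

$$
K(x,y)-\langle p_x,x\rangle+\langle p_y,y\rangle .
$$

*For almost every $p$, the resulting problem is regular and satisfies (E). Hence Theorems 3, 4, and 5 apply to it.*

*Proof.* The perturbed optimality operator is $H-p$. For $s=(s_x,s_y)\in X\times Y$, put

$$
u(s):=(\operatorname{prox}_Fs_x,\operatorname{prox}_{G_*}s_y),\qquad\Phi(s):=s-u(s)+(K_x,-K_y)(u(s)).
$$

Both maps are Lipschitz, and $s\mapsto(u(s),\Phi(s))$ is a homeomorphism onto the graph of $H$. For almost every $p$, the map $\Phi$ has an invertible derivative at every $\hat s\in\Phi^{-1}(p)$. Then $\|s-\hat s\|\le C\|\Phi(s)-p\|$ near $\hat s$. For every critical point $\hat u$ of the perturbed problem, it follows that

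$$
\|u-\hat u\|\le C\|h\|\qquad\text{for }h\in H(u)-p\text{ with }(u,h)\text{ near }(\hat u,0). \tag{23}
$$

The critical points are thus isolated, and so finite in number. Since the graph of $H$ is closed and $\Omega$ is compact, a small $h$ forces $u$ to be near one of them. This gives (E) for small $h$. For other $h$ it holds because $\Omega$ is bounded.

Each set $\Lambda(\hat x,0)$ is convex and finite, hence a singleton $\{\hat y\}$. By closedness and compactness again, all of $\Lambda(x,v)$ is near $\hat y$ when $(x,v)$ is near $(\hat x,0)$. Therefore (23) implies (R). ∎

### 5.2 Perturbations of the data term

We now leave the dual structure of the problem untouched.

**Theorem 6.** *Let $F$, $G_*$, and $K_0$ satisfy the standing assumption of Section 2, with $F$, $G_*$, and $K_0|_\Omega$ definable. Let $\mathcal P\subset\mathbb R^d$ be open and $E\in C^2(X\times\mathcal P)$. Suppose that $D_p\nabla_xE(x,p)$ is surjective for all $(x,p)\in\Omega_X\times\mathcal P$. Then, for almost every $p\in\mathcal P$, the problem with*

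$$
K(x,y)=K_0(x,y)+E(x,p)
$$

*is regular.*

The function $E$ need not be definable. The simplest choice is $E(x,p)=-\langle p,x\rangle$.

*Proof.* Let $P_0$, $\psi_0$, and $\Lambda_0$ belong to the problem with $K_0$. Put

$$
\mathcal Y(w):=\Lambda_0(P_0(w),\nabla\psi_0(w)).
$$

This map has a closed graph and non-empty values in $\Omega_Y$. It is definable, by its description through saddle points in the proof of Lemma 2.

We apply Ioffe's theorem to $\mathcal Y^{-1}$. Metric regularity of $\mathcal Y^{-1}$ is equivalent to the Aubin property of $\mathcal Y$ [22, Theorem 9.43]. So there is a null set $\mathcal N\subset X$ with the following property. For $\hat w\notin\mathcal N$, each point of $\mathcal Y(\hat w)$ has an open neighbourhood $O$ such that

$$
\mathcal Y(w)\cap O\subset\mathcal Y(w')+B(0,C\|w-w'\|)\qquad\text{for }w,w'\text{ near }\hat w .
$$

Finitely many such $O$ cover $\mathcal Y(\hat w)$. By closedness and compactness, they also cover $\mathcal Y(w)$ for $w$ near $\hat w$. Hence

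$$
d_H(\mathcal Y(w),\mathcal Y(\hat w))\le C\|w-\hat w\|\qquad\text{for }w\text{ near }\hat w\notin\mathcal N. \tag{24}
$$

We enlarge $\mathcal N$ by the null set where $P_0$ is not differentiable.

The perturbed problem has the multiplier sets $\Lambda(x,v)=\Lambda_0(x,v-\nabla_xE(x,p))$. Define

$$
\Psi(w,p):=\nabla\psi_0(w)+\nabla_xE(P_0(w),p).
$$

By Lemma 2, $w\mapsto(P_0(w),\Psi(w,p))$ is a homeomorphism onto the set of pairs $(x,v)$ with $\Lambda(x,v)\neq\emptyset$. The corresponding multiplier set is $\mathcal Y(w)$.

Suppose that every zero $\hat w$ of $\Psi(\cdot,p)$ lies outside $\mathcal N$ and has $D_w\Psi(\hat w,p)$ invertible. Then $\|w-\hat w\|\le C\|\Psi(w,p)\|$ near $\hat w$. Together with (24) and the Lipschitz continuity of $P_0$, this gives (R). It remains to show that the supposition holds for almost every $p$.

Near any zero of $\Psi$, we can split the coordinates as $p=(p',p'')$ so that $D_{p'}\nabla_xE$ is invertible. By the implicit function theorem, the equation $v+\nabla_xE(x,p)=0$ is locally equivalent to $p'=\pi(x,v,p'')$, with $\pi$ of class $C^1$. The nearby zeros of $\Psi$ are thus given by

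$$
p=\Phi(w,p''):=\big(\pi(P_0(w),\nabla\psi_0(w),p''),\ p''\big).
$$

The map $\Phi$ is locally Lipschitz from an open subset of $\mathbb R^d$ into $\mathbb R^d$. For $w\notin\mathcal N$, differentiating $\Psi(w,\Phi(w,p''))=0$ in $w$ shows that $D_w\Psi$ is invertible if $D\Phi$ is.

A value of $p$ for which one of these zeros violates the supposition therefore lies in the image under $\Phi$ of $\{w\in\mathcal N\}$, or of the set where $\Phi$ has no invertible derivative. Both images are null. Countably many such neighbourhoods cover the zeros of $\Psi$, which finishes the proof. ∎

### 5.3 The error bound

We call (S) *calm* if the following hold at every $\hat x\in\mathcal S$.

- For each $R$ there is $C$ such that $\operatorname{dist}(s,\partial F(\hat x))\le C\|x-\hat x\|$ whenever $x$ is near $\hat x$, $s\in\partial F(x)$, and $\|s\|\le R$.
- There is $C$ such that $\operatorname{dist}\big(y,\operatorname{argmax}[K(\hat x,\cdot)-G_*]\big)\le C\|e\|$ whenever $e\in\partial G_*(y)-K_y(\hat x,y)$.

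These conditions concern the two variables separately. They are easy to check in the sample problems.

**Lemma 7.** *A regular and calm problem satisfies (E).*

*Proof.* As in the proof of Corollary 1, it suffices to consider small $h=(h_x,h_y)\in H(u)$. Then $x$ is near some $\hat x\in\mathcal S$. Put $t:=\|h\|+\|x-\hat x\|$.

We apply calmness to $s=h_x-K_x(u)$ and $e=h_y+K_y(u)-K_y(\hat x,y)$. This gives $s'\in\partial F(\hat x)$ and a maximiser $y'$ of $K(\hat x,\cdot)-G_*$ with $\|s-s'\|+\|y-y'\|\le Ct$. Then $y'\in\Lambda(\hat x,v)$ for $v:=s'+K_x(\hat x,y')$, and $\|v\|\le Ct$. By (R), there is $\hat u\in\mathcal Z_{\hat x}$ with $\|u-\hat u\|\le Ct$.

Now take $\bar u$ and $g$ from (8) for this $\hat u$ and $w=x$. Then $t\le\|h\|+\ell\|g\|$ and $\|u-\bar u\|\le C(\|h\|+\|g\|)$. Since $x-\bar x=g/r$, inequality (7) yields

$$
\frac{\|g\|^2}{2r}\le\langle g,x-\bar x\rangle-2L\|x-\bar x\|^2\le\langle h,u-\bar u\rangle\le C\|h\|(\|h\|+\|g\|).
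$$

Hence $\|g\|\le C\|h\|$, and so $d(u)\le Ct\le C\|h\|$. ∎

**Corollary 2.** *In the setting of Theorem 6, Theorem 3 applies for almost every $p$. Theorems 4 and 5 apply for almost every $p$ for which the problem is calm.*

**Example 3 (total variation).** In (1), let $A\in C^2$. Take $F$ as the indicator function of the box, and $G_*$ as that of a product of Euclidean balls of radius $\alpha$. Put

$$
K_0(x,y)=\langle\nabla_hx,y\rangle,\qquad E(x,z)=\tfrac12\|A(x)-z\|^2 .
$$

The problem is calm for every $z$. Indeed, $\partial F(x)\subset\partial F(\hat x)$ for $x$ near $\hat x$. In a pixel where $t:=[\nabla_h\hat x]_i$ vanishes, every feasible $y_i$ is a maximiser. In any other pixel, $y_i=\alpha(t+e_i)/\|t+e_i\|$ for small $e_i$, which is Lipschitz in $e_i$. Large $e_i$ are covered by the boundedness of the balls.

If $DA(x)$ is injective on the box, then $D_z\nabla_xE=-DA(x)^*$ is surjective. Theorems 3–5 then hold for almost every measurement $z$.

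For an arbitrary $A\in C^2$, such as a subsampled one, add $\frac\beta2\|x-p\|^2$ to $E$, with any $\beta>0$. The theorems then hold for every $z$ and almost every prior guess $p$. No lower bound on $\beta$ is needed.

**Example 4 (Potts model).** In (2), take $F$ as $\frac12\|\cdot\|^2$ restricted to the box, and $G_*$ as the indicator function of $\{\|y\|_\infty\le R\}$. Put

$$
K_0(x,y)=\sum_i\rho([\nabla_hx]_iy_i),\qquad E(x,z)=-\langle z,x\rangle .
$$

All these functions are semialgebraic. The dual step splits into scalar quadratic problems on an interval, so it has a closed form.

Each summand of $K_0(\hat x,\cdot)$ is either zero or strongly concave, and $F$ is handled as in Example 3. The problem is thus calm. Theorems 3–5 hold for almost every image $z$, without Huber regularisation.

## 6 Further directions

### 6.1 Alternative approaches

The local theories of the PDPS in [1, 3, 4, 5] rest on growth conditions, or on metric regularity combined with restrictions on the dual solution. Other analyses of nonconvex Chambolle–Pock methods concern a linear coupling operator. They use weak Minty conditions [6, 7], sharpness together with a close initialisation [8], strong concavity [9], or varying parameters [10]. We are not aware of a published global convergence theorem for the constant-step method that covers (1) or (2).

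Methods designed for nonconvex-concave problems often add smoothing or anchoring variables. An example is the smoothed descent-ascent method of [13], whose best guarantee concerns finite maxima under strict complementarity. The worst-case complexity of finding approximately stationary points is studied in [14, 15]. The sublinear lower bounds there are consistent with Theorem 4, since our constants depend on the individual problem.

Davis and Drusvyatskiy [19] showed that damped proximal methods avoid non-minimising stationary points of generic semialgebraic weakly convex problems. On (1), each step of those methods requires the solution of a total variation subproblem. Theorem 5 needs only the separate proximal steps of the PDPS.

### 6.2 Limitations

The threshold $\varepsilon$ depends on the data through $\ell$ and $\delta$, which are rarely known in advance. In view of Example 2, these constants cannot be controlled by the smoothness of $K$ and the size of the domain alone. A practical rule would increase $\sigma$ and decrease $\tau$ when cycling is detected. We have not analysed such a rule.

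Theorem 5 uses noise. We do not know whether random data alone suffice to avoid non-minimisers. The difficulty is that $T$ can collapse open sets to sets of lower dimension.

Finally, the proofs use finite dimension, bounded domains, and concavity in $y$. When $K$ is not affine in $y$, they also use the implicit dual step. The explicit variant in [1, Section 5.3] bounds $\sigma$ from above, and so is not covered.

## References

1. T. Valkonen, First-order primal-dual methods for nonsmooth nonconvex optimisation, arXiv:1910.00115 (2019).
2. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.
3. T. Valkonen, A primal-dual hybrid gradient method for nonlinear operators with applications to MRI, *Inverse Problems* 30 (2014), 055012.
4. C. Clason, S. Mazurenko, and T. Valkonen, Acceleration and global convergence of a first-order primal-dual method for nonconvex problems, *SIAM J. Optim.* 29 (2019), 933–963.
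5. C. Clason, S. Mazurenko, and T. Valkonen, Primal-dual proximal splitting and generalized conjugation in non-smooth non-convex optimization, *Appl. Math. Optim.* 84 (2021), 1239–1284.
6. B. Evens, P. Latafat, and P. Patrinos, Convergence of the Chambolle–Pock algorithm in the absence of monotonicity, arXiv:2312.06540 (2023).
7. I. Walwil and O. Fercoq, Primal-dual coordinate descent for nonconvex-nonconcave saddle point problems under the weak MVI assumption, arXiv:2506.15597 (2025).
8. E. Bednarczuk, T. H. Tran, and M. Syga, Primal-dual algorithm for weakly convex functions under sharpness conditions, arXiv:2410.20977 (2024).
9. *On the Chambolle–Pock method for weakly convex-strongly concave problems*, arXiv:2612.33527 (2026).
10. F. Atenas and M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, arXiv:2611.35197 (2026).
11. D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019), 207–239.
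12. T. Lin, C. Jin, and M. I. Jordan, On gradient descent ascent for nonconvex-concave minimax problems, *Proc. ICML* (2020).
13. J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems, *Proc. NeurIPS* (2020).
14. M. Zhang, Z. Xu, and A. M.-C. So, A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization, arXiv:2609.17973 (2026).
15. S. Pan, T. Zheng, and J. Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235 (2026).
16. A. D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007), 882–901.
17. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979), 425–430.
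18. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.
19. D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, *Found. Comput. Math.* 22 (2022), 561–606.
20. R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* 18 (1990), 698–712.
21. Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993), 157–178.
22. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
23. L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
24. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.
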